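# Sharp stability of error bounds for smooth strongly monotone vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An error bound places a point with a small gap value near some solution. If there are many solutions, it does not say whether the nearby solution can be chosen stably. We answer this question for unconstrained generalized mixed vector equilibrium problems with smooth data whose $m$ component operators are strongly monotone and Lipschitz. No common solution of the components is assumed. Let $q\in(0,1)$ be a common contraction factor of their forward steps. The error bound is realized by a map onto the solution set that is locally Hölder with any prescribed exponent below $\frac2\pi\arccos q^2$, with constants independent of the dimension and of $m$. No exponent above this value has the same property. The best Lipschitz constant of such a map, in the worst case over all dimensions, is $(\log m)^{\frac1\pi\arcsin q^2+o(1)}$. For constrained problems the upper bounds hold in the normal map variable, and they can fail in the original variable.

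**Keywords:** error bound; scalar gap function; vector equilibrium problem; Lipschitz retraction; critical exponent

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] and the vector variational inequality of Giannessi [2] are both special cases of the generalized mixed vector equilibrium problem (GMVE). Its criteria usually conflict. It therefore tends to have a nonconvex continuum of solutions, even when each criterion alone has exactly one.

Regularized gap functions [3] give computable estimates of the distance to this set; see [4–6] for vector variational inequalities. Zhang, Chen, Xu and Dong [7] proved such an error bound for (GMVE) when the component problems have a common solution. They noted that the solution set is then a singleton, and asked for error bounds without this restriction. For smooth strongly monotone data, the distance estimate itself follows from a minimax argument, of the kind used by Tanabe, Fukuda and Yamashita [8] in multiobjective optimization. The topology of the solution set is also well studied. Lee *et al.* [9] proved path connectedness for strongly monotone vector variational inequalities, and [10, 11] describe Pareto sets of strongly convex problems. Ricceri [12] showed that the fixed point set of a multivalued contraction with closed convex values is an absolute retract.

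However, these results do not replace what uniqueness provides. With a single solution, the error bound identifies the solution being approximated. With many, one needs a rule $R$ that assigns to each point $x$ a solution within the error bound, and that changes little when $x$ does. Fixing the weights of the criteria gives a stable rule that violates the error bound. Choosing a nearest solution respects the error bound, but is discontinuous unless the solution set is convex.

We determine how regular $R$ can be for smooth unconstrained problems whose forward steps are $q$-contractions. The answer is governed by
$$\sigma_q:=\frac2\pi\arccos q^2. \tag{1}$$
Hölder estimates independent of the dimension and of the number $m$ of criteria hold below $\sigma_q$ and fail above it. The worst-case Lipschitz constant is $(\log m)^{(1-\sigma_q)/2+o(1)}$. In particular, it is bounded independently of the dimension for fixed $m$, but it is unbounded in $m$ for every $q>0$.

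The upper bound uses reversible Markov chains, following the work of Ball [13] and of Mendel and Naor [14] on Lipschitz extension. A fixed point argument replaces their duality step. The sharp constant comes from a fractional derivative in time, in the spirit of prediction theory [15]. The lower bound is built on mod 2 homology covers of graphs of large girth [16, 17], and uses an obstruction related to Willett's theorem [18].

Section 2 contains the setting and the basic error bound. Section 3 contains the two main theorems and their consequences.

## 2 Mathematical preliminaries

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, with metric projection $P_K$. Let $m\ge2$ and let $\Delta$ be the unit simplex of $\mathbb R^m$. Given bifunctions $F_i$, operators $A_i$ and functions $g_i$, put
$$\Theta_i(x,y):=F_i(x,y)+\langle A_i(x),y-x\rangle+g_i(y)-g_i(x).$$
Problem (GMVE) asks for $x\in K$ such that
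$$(\Theta_1(x,y),\dots,\Theta_m(x,y))\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K.$$
Its solution set is $S_{GMVE}$. The case $F=0$, $g=0$ is the vector variational inequality (VVI). The gap function of [7] is
$$\vartheta_\alpha(x):=\sup_{y\in K}\Big\{\min_i\big(-\Theta_i(x,y)\big)-\alpha\varphi(x,y)\Big\},$$
where $\alpha>0$ and $\beta\|x-y\|^2\le\varphi(x,y)\le(\gamma-\beta)\|x-y\|^2$ with $\gamma\ge2\beta>0$. We use two conditions.

- **(C1)** There are $B_i:\mathbb R^n\to\mathbb R^n$ and $M_0\ge0$ with $0\le\Theta_i(x,y)-\langle B_i(x),y-x\rangle\le M_0\|y-x\|^2$ for all $x,y\in K$.
- **(C2)** For some $\tau>0$ and $q\in(0,1)$, every forward step $T_i:=I-\tau B_i$ is $q$-Lipschitz.

Condition (C1) holds if $F_i(x,x)=0$ and the functions $F_i(x,\cdot)$ and $g_i$ are convex with uniformly Lipschitz gradients. For (VVI) it holds with $B_i=A_i$. Condition (C2) holds exactly when the $B_i$ are strongly monotone and Lipschitz. If their constants are $\kappa<L$, one can take $\tau=\kappa/L^2$ and $q^2=1-\kappa^2/L^2$.

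For $\lambda\in\Delta$ we write $T_\lambda=\sum_i\lambda_iT_i$ and $B_\lambda=\sum_i\lambda_iB_i$.

**Proposition 2.1** *Assume (C1) and (C2). Then $S_{GMVE}$ consists of the fixed points of the maps $P_KT_\lambda$, $\lambda\in\Delta$. With $\kappa=(1-q)/\tau$ and $M_1=M_0+\alpha(\gamma-\beta)$,*
$$d(x,S_{GMVE})\le c_1\sqrt{\vartheta_\alpha(x)}\quad(x\in K),\qquad c_1:=\frac{\sqrt{2\kappa+4M_1}}{\kappa}.$$
*If $K=\mathbb R^n$, then also $\sqrt{\vartheta_\alpha(x)}\le d(x,S_{GMVE})/(\tau\sqrt{\alpha\beta})$.*

*Proof* The fixed point $\bar x(\lambda)$ of $P_KT_\lambda$ solves the variational inequality for $B_\lambda$ on $K$. By (C1) it solves (GMVE).

Given $x\in K$, (C1) and the minimax theorem give $\lambda\in\Delta$ with
$$\vartheta_\alpha(x)\ge\langle B_\lambda(x),x-y\rangle-M_1\|x-y\|^2,\qquad\forall y\in K.$$
Take $y=x+\frac{\kappa}{\kappa+2M_1}(\bar x(\lambda)-x)$. Since $B_\lambda$ is $\kappa$-strongly monotone, we get $\|x-\bar x(\lambda)\|^2\le c_1^2\vartheta_\alpha(x)$. As $\vartheta_\alpha$ vanishes at solutions, the first two claims follow.

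If $K=\mathbb R^n$, then for every $\lambda$,
$$\vartheta_\alpha(x)\le\frac{\|B_\lambda(x)\|^2}{4\alpha\beta}\le\frac{\|x-\bar x(\lambda)\|^2}{\tau^2\alpha\beta}.\qquad\square$$

**Definition 2.1** A *$q$-system* is a family of $q$-Lipschitz maps $T_1,\dots,T_m:\mathbb R^n\to\mathbb R^n$. We write $\bar x(\lambda)$ for the fixed point of $T_\lambda$, and put $S:=\bar x(\Delta)$ and $d(x):=d(x,S)$.

The contraction property gives
$$(1-q)\|x-\bar x(\lambda)\|\le\|x-T_\lambda x\|\le2\|x-\bar x(\lambda)\|. \tag{2}$$
Hence $\bar x$ is continuous and $S$ is compact. Every $q$-system arises from an unconstrained (VVI), namely the one with $A_i=I-T_i$.

**Definition 2.2** A *$C$-correction* is a map $R:\mathbb R^n\to S$ with $\|R(x)-x\|\le C\,d(x)$ for all $x$.

A correction is the identity on $S$. When $K=\mathbb R^n$, Proposition 2.1 shows that corrections are exactly the maps into $S_{GMVE}$ that satisfy $\|R(x)-x\|\le C'\sqrt{\vartheta_\alpha(x)}$ for some $C'$.

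We shall use the following known results.

- **(T1)** If $r$ is a continuous map from the unit simplex of $\mathbb R^J$ to $\mathbb R^J$, then $\sum_j\omega_jr_j(\omega)=\max_jr_j(\omega)$ for some $\omega$ in the simplex. This is the existence theorem for variational inequalities on compact convex sets [19].
- **(T2)** Pinsker's inequality [20]: $\sum_i\lambda_i'\log(\lambda_i'/\lambda_i)\ge\frac12\|\lambda'-\lambda\|_1^2$ for $\lambda,\lambda'\in\Delta$.
- **(T3)** Kirszbraun's theorem [21]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.
- **(T4)** The Erdős–Sachs theorem [22]: for integers $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $4D^g$ vertices.

Finally, for $0<b<1$ and $\operatorname{Re}z\ge0$,
$$\int_0^\infty(1-e^{-zt})\,t^{-1-b}\,dt=k_bz^b,\qquad k_b:=\frac{\Gamma(1-b)}b. \tag{3}$$

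## 3 Main results

We begin with the upper bound.

**Theorem 3.1** *Let $0<q<1$ and $0<\sigma<\sigma_q$. There is $M=M(q,\sigma)$ such that every $q$-system of $m\ge2$ maps, in any dimension, has a $\frac{16}{1-q}$-correction $R$ that satisfies, for all $x,y$,*
$$\|R(x)-R(y)\|\le M\|x-y\|^\sigma\big(d(x)+\|x-y\|\big)^{1-\sigma}, \tag{4}$$
$$\|R(x)-R(y)\|\le M(\log m)^{(1-\sigma)/2}\|x-y\|. \tag{5}$$

*Proof* Fix $H$ with $\sigma<2H<\sigma_q$, so that $H<\frac12$ and $q^2<\cos\pi H$. The letter $c$ denotes constants that depend only on $q,\sigma,H$.

The required inequalities define closed subsets of the compact product $S^{\mathbb R^n}$. It is therefore enough to construct $R$ on an arbitrary finite set. We put $R(x)=x$ on $S$. If $\|x-y\|\ge\max\{d(x),d(y)\}$, the correction property alone gives $\|R(x)-R(y)\|\le c\|x-y\|$, which implies (4) and (5).

So let $\Omega\subset\mathbb R^n\setminus S$ be finite and nonempty. Put $d_x=d(x)$ and
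$$\delta_{xy}:=\frac{\|x-y\|}{\max\{d_x,d_y\}}.$$
Only the *short pairs*, those with $0<\delta_{xy}\le1$, need attention. Sums over $\{x,y\}$ run over unordered short pairs. For each $x\in\Omega$ choose $\mu_x\in\Delta$ with $\|x-\bar x(\mu_x)\|=d_x$.

*Step 1: a family of candidates.* Let $\omega$ be a probability vector with one entry $\omega^0_x$ for each point and three entries $\omega^1_{xy},\omega^2_{xy},\omega^3_{xy}$ for each short pair. Define
$$w_{xy}=\frac{\omega^1_{xy}+\omega^2_{xy}+\omega^3_{xy}}{\|x-y\|^2},\qquad
\nu_x=\frac1{d_x^2}\Big(\frac1{|\Omega|}+\omega^0_x+\sum_yw_{xy}\|x-y\|^2\Big),$$
with $w_{xy}=0$ for all other pairs. For a vector-valued function $f$ on $\Omega$ put
$$\|f\|_\nu^2=\sum_x\nu_x\|f_x\|^2,\qquad(\mathcal Lf)_x=\frac1{\nu_x}\sum_yw_{xy}(f_x-f_y),$$
$$\mathcal E(f)=\langle f,\mathcal Lf\rangle_\nu=\sum_{\{x,y\}}w_{xy}\|f_x-f_y\|^2 .$$
The operator $\mathcal L$ is self-adjoint and positive semidefinite. By construction,
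$$\mathcal E(\mathrm{id})\le1,\qquad\sum_x\nu_xd_x^2\le3,\qquad\sum_yw_{xy}\delta_{xy}^2\le\nu_x. \tag{6}$$

Let $(X_t)_{t\ge0}$ be the Markov chain with semigroup $e^{-t\mathcal L}$. It is stationary under the finite measure whose expectation is $\mathbb E=\sum_x\nu_x\mathbb E_x$, and
$$\mathbb E\|f(X_t)-f(X_0)\|^2=2\langle f,(I-e^{-t\mathcal L})f\rangle_\nu\le2t\,\mathcal E(f). \tag{7}$$
Let $\zeta_t$ be the first point after $t$ of an independent Poisson process of rate one. Define
$$\lambda_x=\mathbb E_x\,\mu(X_{\zeta_0})=\big((I+\mathcal L)^{-1}\mu\big)_x\in\Delta,\qquad b_x=\bar x(\lambda_x),\qquad u_x=b_x-x.$$
Then
$$\sum_yw_{xy}(\lambda_y-\lambda_x)=\nu_x(\lambda_x-\mu_x). \tag{8}$$
The map $b:\Omega\to S$ is our candidate for $R$. Both $\lambda$ and $b$ depend continuously on $\omega$.

By (2), we have $\|u_x\|\le\frac2{1-q}\mathbb E_x\|x-\bar x(\mu(X_{\zeta_0}))\|$. Hence (6) and (7) give
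$$\|u\|_\nu\le\frac{2(\sqrt2+\sqrt3)}{1-q}\le\frac8{1-q}. \tag{9}$$

*Step 2: variation of the weights.* The function $\phi(\lambda)=2+(\log m)^{-1}\sum_i\lambda_i\log\lambda_i$ takes values in $[1,2]$ on $\Delta$. Write $\phi_x=\phi(\lambda_x)$. By (8), $\lambda_x$ is the average of $\mu_x$ and the $\lambda_y$, with weights proportional to $\nu_x$ and $w_{xy}$. The defect in Jensen's inequality for $\sum_i\lambda_i\log\lambda_i$ is the corresponding average of relative entropies with respect to $\lambda_x$. Thus (T2) gives
$$\frac1{2\log m}\sum_yw_{xy}\|\lambda_y-\lambda_x\|_1^2\le\nu_x+\sum_yw_{xy}(\phi_y-\phi_x).$$
Multiply by $d_x^2\phi_x$ and sum over $x$. Since $d$ is 1-Lipschitz,
$$(d_x^2\phi_x-d_y^2\phi_y)(\phi_y-\phi_x)=\phi_x\phi_y(d_x-d_y)^2-(d_x\phi_x-d_y\phi_y)^2\le4\|x-y\|^2 .$$
Together with (6), this yields
$$\sum_{\{x,y\}}w_{xy}(d_x^2+d_y^2)\|\lambda_x-\lambda_y\|_1^2\le20\log m. \tag{10}$$

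*Step 3: the fractional estimate.* We claim that
$$\|\mathcal L^Hu\|_\nu^2\le c. \tag{11}$$
Consider the stationary process
$$Y_t=T_{\mu(X_{\zeta_t})}\big(b(X_t)\big)-X_t .$$
Given the chain up to time $t$, the mean of $\mu(X_{\zeta_t})$ is $\lambda(X_t)$. The conditional mean of $Y_t$ is therefore $u(X_t)$, and so
$$\mathbb E_xY_t=(e^{-t\mathcal L}u)_x. \tag{12}$$

Put $Z_t=\|b(X_0)-\bar x(\mu(X_{\zeta_t}))\|$. For a fixed realization of the Poisson process, (6), (7) and (9) bound the expectation of $Z_t^2$ by $c(1+\zeta_t)$. By (2), $\|Y_0\|\le2Z_0+\|u(X_0)\|$, so $\mathbb E\|Y_0\|^2\le c$. Since $\zeta_t=\zeta_0$ unless $\zeta_0\le t$, the contraction property and (2) also give
$$\|Y_t-Y_0\|\le q\|u(X_t)-u(X_0)\|+2\|X_t-X_0\|+2(Z_0+Z_t)\mathbf 1_{\{\zeta_0\le t\}}.$$
The mean of $(1+\zeta_t)\mathbf 1_{\{\zeta_0\le t\}}$ is $(2+t)(1-e^{-t})$, which is at most $3t$ for $t\le1$. Fix $q_1>q$ with $q_1^2<\cos\pi H$. We obtain
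$$\mathbb E\|Y_t-Y_0\|^2\le q_1^2\,\mathbb E\|u(X_t)-u(X_0)\|^2+c\min\{t,1\}, \tag{13}$$
where for $t\ge1$ we only use $\mathbb E\|Y_0\|^2\le c$.

In particular, the left side of (13) is bounded and is $O(t)$ near zero. By Bochner's theorem, $\mathbb E\langle Y_t,Y_s\rangle=\int e^{i\xi(t-s)}d\eta(\xi)$ for a finite positive measure $\eta$. Since $H<\frac12$, the Marchaud fractional derivative
$$Y^{(H)}=k_H^{-1}\int_0^\infty(Y_0-Y_t)\,t^{-1-H}dt$$
converges absolutely in $L^2$. By (3), $\mathbb E\|Y^{(H)}\|^2=\int|\xi|^{2H}d\eta$. By (3) and (12), $\mathbb E_xY^{(H)}=(\mathcal L^Hu)_x$. Using $\operatorname{Re}(i\xi)^{2H}=|\xi|^{2H}\cos\pi H$ and Jensen's inequality, we find
$$\int_0^\infty\mathbb E\|Y_t-Y_0\|^2\frac{dt}{t^{1+2H}}
=2k_{2H}\cos(\pi H)\int|\xi|^{2H}d\eta
\ge2k_{2H}\cos(\pi H)\|\mathcal L^Hu\|_\nu^2 .$$
On the other hand, (3) and (7) give
$$\int_0^\infty\mathbb E\|u(X_t)-u(X_0)\|^2\frac{dt}{t^{1+2H}}=2k_{2H}\|\mathcal L^Hu\|_\nu^2<\infty .$$
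Integrating (13) gives $(\cos\pi H-q_1^2)\|\mathcal L^Hu\|_\nu^2\le c$, which proves (11).

For $a\ge1$, let $u^{(a)}$ be the spectral projection of $u$ onto the eigenvalues of $\mathcal L$ in $[0,a]$. Then (11) implies
$$\mathcal E(u^{(a)})\le ca^{1-2H},\qquad\|u-u^{(a)}\|_\nu^2\le ca^{-2H}. \tag{14}$$

*Step 4: the Hölder estimate on average.* For $k\ge0$, let $\mathcal P_k$ be the set of pairs with $2^{-k-1}<\delta_{xy}\le2^{-k}$. By (6), the pairs of $\mathcal P_k$ containing $x$ have total $w$-weight at most $4^{k+1}\nu_x$. Splitting $u$ at $a=4^k$ gives
$$\sum_{\mathcal P_k}w_{xy}\|u_x-u_y\|^2\le2\mathcal E(u^{(a)})+4^{k+2}\|u-u^{(a)}\|_\nu^2\le c\,4^{k(1-2H)}.$$
Since $\sigma<2H$, summation over $k$ yields
$$\sum_{\{x,y\}}w_{xy}\,\delta_{xy}^{2-2\sigma}\|u_x-u_y\|^2\le c. \tag{15}$$

*Step 5: the Lipschitz estimate on average.* Write $\varepsilon_{xy}=\|\lambda_x-\lambda_y\|_1$. We show that
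$$\text{if }a\ge1\text{ and }\varepsilon_{xy}^2\le a\,\delta_{xy}^2\text{ for all short pairs, then }\mathcal E(b)\le ca^{1-2H}. \tag{16}$$
Put $p_x=x+u^{(a)}_x$. From (6) and (14),
$$\mathcal E(p)+\sum_x\sum_yw_{xy}\varepsilon_{xy}^2\|b_x-p_x\|^2\le ca^{1-2H}. \tag{17}$$
Let $e_x=p_x-T_{\lambda_x}p_x$ and $G_{xy}=T_{\lambda_y}p_x-T_{\lambda_x}p_x$. Then
$$\|e_x\|\le2\|b_x-p_x\|,\qquad\|e_x-e_y-G_{xy}\|\le2\|p_x-p_y\|,\qquad\|G_{xy}+G_{yx}\|\le\varepsilon_{xy}\|p_x-p_y\|.$$
Consequently,
$$\begin{aligned}
\langle e_x,G_{xy}\rangle+\langle e_y,G_{yx}\rangle
&=\langle e_x-e_y,G_{xy}\rangle+\langle e_y,G_{xy}+G_{yx}\rangle\\
&\ge\tfrac12\|G_{xy}\|^2-3\|p_x-p_y\|^2-\varepsilon_{xy}^2\|b_y-p_y\|^2 .
\end{aligned}$$
Give each pair an arbitrary order, multiply by $w_{xy}$ and sum. By (8), the left side becomes
$$\sum_x\nu_x\langle e_x,\;p_x-T_{\mu_x}p_x-e_x\rangle\le\frac14\sum_x\nu_x\|p_x-T_{\mu_x}p_x\|^2\le c,$$
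where the last bound uses (2), (6) and (9). Hence (17) gives $\sum_{\{x,y\}}w_{xy}\|G_{xy}\|^2\le ca^{1-2H}$. Finally, by (2),
$$(1-q)\|b_x-b_y\|\le\|T_{\lambda_x}b_x-T_{\lambda_y}b_x\|\le\|G_{xy}\|+\varepsilon_{xy}\|b_x-p_x\|.$$
Another use of (17) proves (16).

*Step 6: the choice of $\omega$.* For a constant $M_2$ to be chosen, attach the following numbers to the entries of $\omega$:
$$r^0_x=\frac{(1-q)^2\|u_x\|^2}{256\,d_x^2},\qquad
r^1_{xy}=\frac{\varepsilon_{xy}^2}{80\,\delta_{xy}^2\log m},$$
$$r^2_{xy}=\frac{\delta_{xy}^{2-2\sigma}\|u_x-u_y\|^2}{M_2\|x-y\|^2},\qquad
r^3_{xy}=\frac{\|b_x-b_y\|^2}{M_2(\log m)^{1-\sigma}\|x-y\|^2}.$$
They are continuous in $\omega$. By (T1), there is an $\omega$ for which their maximum $\rho$ equals their $\omega$-average.

By (9) and (10), the first two families each contribute at most $\frac14$ to this average. By (15), the third contributes at most $c/M_2$. Since $r^1_{xy}\le\rho$ for every short pair, (16) applies with $a=80\max\{\rho,1\}\log m$. The fourth family therefore contributes at most $c\max\{\rho,1\}/M_2$.

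None of these constants $c$ depends on $M_2$. For $M_2$ large enough we get $\rho\le\frac34+\frac14\max\{\rho,1\}$, and so $\rho\le1$. For $R=b$, the inequalities $r^0\le1$, $r^2\le1$ and $r^3\le1$ give the correction property, (4) and (5), respectively. $\square$

The next theorem shows that $\sigma_q$ cannot be increased in either estimate.

**Theorem 3.2** *Let $0<q<1$, $\sigma_q<\sigma<1$ and $C\ge1$.*

(i) *There is $c_0>0$ such that, for every sufficiently large $m$, some $q$-system of $m$ maps has no $C$-correction with Lipschitz constant below $c_0(\log m)^{(1-\sigma)/2}$. The dimension of this system depends on $m$.*

(ii) *There is no constant $M$ such that every $q$-system has a $C$-correction satisfying (4).*

The construction imitates the case of equality in Step 3 by taking a fractional integral along the rays of a tree. The following lemma controls two rays that merge after times $k$ and $l$. Put $N(t)=2k_{2H}t^{2H}$.

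**Lemma 3.1** *Let $0<H<\frac12$ and $k,l\ge0$. Put $\varrho(s,s')=k+l-s-s'$ if $s<k$ and $s'<l$, and $\varrho(s,s')=|k-l-s+s'|$ otherwise. Then*
$$\frac2{\Gamma(H)^2}\int_0^\infty\Big[\int_0^\infty\!\!\int_0^\infty(ss')^{H-1}\big(e^{-a|s-s'|}-e^{-a\varrho(s,s')}\big)\,ds\,ds'\Big]\frac{da}a\le\cos(\pi H)\,N(k+l). \tag{18}$$
*For each $a>0$, the two terms of the inner integral converge separately.*

*Proof* For $t\in\mathbb R$,
$$Q_a(t):=\frac1{\Gamma(H)^2}\int_0^\infty\!\!\int_0^\infty(ss')^{H-1}e^{-a|t-s+s'|}ds\,ds'
=\frac1\pi\int_{\mathbb R}\frac{a\cos\xi t}{a^2+\xi^2}|\xi|^{-2H}d\xi<\infty .$$
To see this, insert the factor $e^{-\epsilon(s+s')}$, use the Fourier representation of $e^{-a|\cdot|}$, and let $\epsilon\downarrow0$. By (3),
$$2\int_0^\infty\big(Q_a(0)-Q_a(t)\big)\frac{da}a=\int_{\mathbb R}\frac{1-\cos\xi t}{|\xi|^{1+2H}}d\xi=\cos(\pi H)N(|t|).$$
By Frullani's formula, the left side of (18) is therefore $\cos(\pi H)N(|k-l|)+2J/\Gamma(H)^2$, where
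$$J=\int_0^k\!\!\int_0^l(ss')^{H-1}\log\frac{k+l-s-s'}{|k-l-s+s'|}\,ds'\,ds .$$
The logarithm equals $\int_0^{\min\{k-s,\,l-s'\}}2(k+l-2t-s-s')^{-1}dt$. Hence
$$J=2\int_0^{\min\{k,l\}}I(k-t,l-t)\,dt,\qquad I(k,l):=\int_0^k\!\!\int_0^l\frac{(ss')^{H-1}}{k+l-s-s'}\,ds'\,ds .$$
Since $N'(t)=2\Gamma(1-2H)t^{2H-1}$, it suffices to prove, for $k,l>0$, that
$$I(k,l)\le\Gamma(H)^2\Gamma(1-2H)\cos(\pi H)\,(k+l)^{2H-1}. \tag{19}$$

By homogeneity we may take $k+l=1$. With $P=ss'$,
$$I(k,l)=\int_0^{kl}P^{H-1}\int_{P/l}^k\frac{ds}{s-s^2-P}\,dP .$$
Write $P=r/(1+r)^2$ with $0<r<1$. The denominator has roots $s_-=r/(1+r)$ and $s_+=1/(1+r)$. The value of $(s-s_-)/(s_+-s)$ at $s=P/l$ is $r$ times its value at $s=k$. So the inner integral is $\log(1/r)/(s_+-s_-)$. Also $dP/P=(s_+-s_-)\,dr/r$. Thus
$$I(k,l)\le\int_0^1\frac{r^{H-1}\log(1/r)}{(1+r)^{2H}}dr\le\int_0^1\frac{r^{H-1}\log(1/r)}{(1-r)^{2H}}dr=\frac{\Gamma(H)\Gamma(1-2H)}{\Gamma(1-H)}\,\pi\cot\pi H .$$
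The last equality follows by differentiating Euler's beta integral in its first parameter. The formula $\Gamma(H)\Gamma(1-H)=\pi/\sin\pi H$ now gives (19). $\square$

*Proof of Theorem 3.2* Fix $H$ with $\sigma_q<2H<\sigma$, and fix $q_0,q_1$ with
$$\sqrt{\cos\pi H}<q_0<q_1<q.$$
Fix an integer $D\ge64/(1-q_0)^2$, and let $\ell$ be a large integer. Constants $c$ may depend on the fixed parameters, but not on $\ell$ or $C$. We write $|\cdot|$ for the $\ell_1$ norm.

*Step 1: a graph in a cube.* By (T4), take a $D$-regular graph of girth at least $2\ell+2$ whose edge set $E$ has at most $e^{c\ell}$ elements. Fix a vertex $o$. For each walk starting at $o$, record which edges it uses an odd number of times. Let $V\subset\{0,1\}^E$ be the set of resulting vectors.

A vector $x\in V$ determines the endpoint of the walk. Indeed, the vertices of odd degree in its edge set are $o$ and the endpoint, and there are none if the walk is closed. Join $x$ by unit segments to the $D$ vectors obtained by prolonging the walk by one edge. This makes $V$ a finite $D$-regular graph.

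If $x,y\in V$ and $|x-y|\le\ell$, the edges on which they differ form a forest with at most two vertices of odd degree. They therefore form a path between the two endpoints. The paths of length at most $\ell$ from the endpoint of $x$ form a tree, and distinct edges of this tree use distinct coordinates. Hence the ball
$$V(x,\ell):=\{y\in V:|x-y|\le\ell\},$$
with its segments and the $\ell_1$ distance, is isometric to a ball of radius $\ell$ in the $D$-regular tree.

*Step 2: local contractions.* Add one coordinate direction $e_*$ to $\mathbb R^E$. The kernel $e^{-|x-y|}$ is positive definite, being the Fourier transform of a product of Cauchy laws. So there is a continuous map $f$ into a real Hilbert space $\mathcal H_0$ with $\langle f(x),f(y)\rangle=e^{-|x-y|}$. For a small constant $\epsilon>0$ put
$$\mathcal H=L^2\big([\epsilon/\ell,\infty),\,a^{-1-2H}da;\,\mathcal H_0\big),\qquad\Psi(x)(a)=f(ax)\quad(x\in V).$$
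For $t=|x-y|$, formula (3) gives
$$0\le N(t)-\|\Psi(x)-\Psi(y)\|^2\le\frac{2t(\epsilon/\ell)^{1-2H}}{1-2H}.$$
We can thus fix $\epsilon$, independently of $\ell$, so that
$$q_0^{-2}\cos(\pi H)\,N(t)\le\|\Psi(x)-\Psi(y)\|^2\le N(t)\qquad(t\le2\ell). \tag{20}$$
Also $\|\Psi(x)\|\le c\ell^H$.

Let $z\in V$ and $x\in V(z,\ell)$. Let $x(s)$, $s\ge0$, be the unit speed ray that follows the tree from $x$ to $z$ and then continues in the direction $e_*$. Let $\Pi$ be the orthogonal projection of $\mathcal H_0$ onto the closed span of $f(\mathbb R^E)$. Comparing inner products shows that $\Pi f(az+ase_*)=e^{-as}f(az)$ for $s\ge0$. Define
$$h_z(x)(a)=\frac{a^H}{\Gamma(H)}\,\Pi\int_0^\infty s^{H-1}f(a\,x(s))\,ds .$$
The improper integral converges in norm, and $h_z(x)\in\mathcal H$, because $Q_a(0)=a^{-2H}Q_1(0)<\infty$. Moreover $h_z(z)=\Psi(z)$.

Let $x,y\in V(z,\ell)$. Their rays merge after times $k$ and $l$ with $k+l=|x-y|$, and $|x(s)-y(s')|=\varrho(s,s')$. Removing $\Pi$ and integrating over all $a>0$ can only increase $\|h_z(x)-h_z(y)\|^2$. The result is the left side of (18). Lemma 3.1 and (20) give
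$$\|h_z(x)-h_z(y)\|\le q_0\|\Psi(x)-\Psi(y)\|. \tag{21}$$

Let $\mathcal H_1$ be the finite dimensional span of all the $\Psi(x)$ and $h_z(x)$. By (T3), followed by projection onto a ball, there are $q_0$-Lipschitz maps $U_z:\mathcal H_1\to\mathcal H_1$ with
$$U_z\Psi(x)=h_z(x)\quad(x\in V(z,\ell)),\qquad\sup_y\|U_zy\|\le c\ell^H .$$

For adjacent $x,v\in V$, let $\mathcal H_{xv}$ be the span of the vectors $\Psi(x)-h_z(x)$, over those $z\in V(x,\ell)$ that are reached from $x$ through $v$. For fixed $x$ these $D$ spaces are mutually orthogonal. Indeed, since $\frac{a^H}{\Gamma(H)}\int_0^\infty s^{H-1}e^{-as}ds=1$, the value of $\Psi(x)-h_z(x)$ at $a$ is an integral of multiples of the vectors
$$f(ay)-e^{-a|x-y|}f(ax),$$
with $y$ on the path from $x$ to $z$. If $y$ and $y'$ lie in different branches at $x$, the inner product of two such vectors is $e^{-a|y-y'|}-e^{-a|x-y|-a|x-y'|}=0$.

*Step 3: local solutions cannot vary slowly.* Suppose that for each $x\in V$ we are given a probability vector $\mu^x$ on $V(x,\ell-1)$, and let $y_x$ be the fixed point of $\sum_z\mu^x_zU_z$. We claim that, for large $\ell$,
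$$\delta:=\max_{x,v\text{ adjacent}}\|y_x-y_v\|\ge1/c. \tag{22}$$

We may assume $\delta\le1$. Put
$$e_x=\Psi(x)-y_x,\qquad a_x=\sum_z\mu_z^x\big(\Psi(x)-h_z(x)\big).$$
The contraction property gives $\|a_x-e_x\|\le q_0\|e_x\|$. Hence $\|a_x\|\le2\|e_x\|$ and $\langle a_x,e_x\rangle\ge(1-q_0)\|e_x\|^2$.

Fix a neighbour $v$ of $x$. Split $a_x=a'+a''$, where $a'\in\mathcal H_{xv}$ collects the $z$ reached through $v$. The two parts are orthogonal, so each has norm at most $2\|e_x\|$. For every remaining $z$ we have $\Psi(v)-h_z(v)\in\mathcal H_{vx}$. By (20) and (21), $a''$ is therefore within distance $c$ of $\mathcal H_{vx}$. Also $\|e_x-e_v\|\le c$. Writing $P_{xv}$ for the orthogonal projection onto $\mathcal H_{xv}$, we obtain
$$(1-q_0)\|e_x\|\le2\|P_{xv}e_x\|+2\|P_{vx}e_v\|+c .$$

Average this inequality over all ordered adjacent pairs. By orthogonality, $D^{-1}\sum_v\|P_{xv}e_x\|\le D^{-1/2}\|e_x\|$. Since $4D^{-1/2}\le(1-q_0)/2$, the mean of $\|e_x\|$ over $V$ is at most $c$.

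Next average over all ordered pairs at distance $j\le\ell$. Both ends are uniformly distributed, since all spheres of radius $j$ have the same size. The triangle inequality and (20) give $j^H/c\le c+j\delta$. Taking for $j$ a sufficiently large constant proves (22).

*Step 4: a system with few maps.* Colour $V$ greedily with at most $D^{\ell+1}$ colours so that distinct points at distance at most $\ell$ get different colours. Let $V_j$ be the colour classes. For $p\in\mathbb R^E$ put
$$\chi_z(p)=\max\{0,\,1-2\ell^{-1/2}\|p-z\|\}.$$
Since $\|z-z'\|^2=|z-z'|$ on $V$, at most one $\chi_z$ from each class is positive at a given $p$. Let $p^0,\dots,p^{|E|}$ be the vertices of a simplex containing $[0,1]^E$, and put $t_0=q_0/q_1<1$.

Give $\mathbb R^E\times\mathbb R\times\mathcal H_1$ the Euclidean norm
$$\|(p,t,y)\|^2=W^4\ell^{2H-1}\|p\|^2+W^2\ell^{2H}t^2+\|y\|^2,$$
where $W\ge1$, and define
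$$T_{jk}(p,t,y)=\Big(p^k,\ \sum_{z\in V_j}\chi_z(p),\ \frac1{\max\{t,t_0\}}\sum_{z\in V_j}\chi_z(p)\,U_zy\Big).$$
Between two points $(p,t,y)$ and $(p',t',y')$, the second component changes by at most $4\ell^{-1/2}\|p-p'\|$. The third changes by at most
$$q_1\|y-y'\|+c\ell^H\big(\ell^{-1/2}\|p-p'\|+|t-t'|\big).$$
So $T_{jk}$ is $(q_1+c/W)$-Lipschitz. Fix $W$ so that this is at most $q$. We have obtained a $q$-system of at most $e^{c\ell}$ maps. Its solution set $S$ has two properties.

(a) For every $x\in V$ we have $(x,1,\Psi(x))\in S$. To see this, use the colour of $x$ and the barycentric coordinates of $x$ as weights.

(b) Let $(p,t,y)\in S$ with $t\ge t_0$ and $\|p-x\|\le\sqrt\ell/4$ for some $x\in V$. The last two fixed point equations show that $y$ is fixed by a convex combination of those $U_z$ with $\chi_z(p)>0$. These $z$ satisfy $|z-x|\le9\ell/16\le\ell-1$.

*Step 5: test points.* Let $1\le r\le\ell$. Obtain $\Phi(x)$ from $\Psi(x)$ by setting it equal to zero for $a>1/r$ and projecting orthogonally onto $\mathcal H_1$. Put $\hat x=(x,1,\Phi(x))$. For adjacent $x,v$ we have
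$$\|\Psi(x)-\Phi(x)\|^2\le\int_{1/r}^\infty a^{-1-2H}da,\qquad\|\Phi(x)-\Phi(v)\|^2\le2\int_0^{1/r}a^{-2H}da .$$
With (a), these give
$$d(\hat x)\le cr^H,\qquad\|\hat x-\hat v\|\le cr^{H-1/2}. \tag{23}$$

Let $R$ be any $C$-correction, and write $R(\hat x)=(p_x,t_x,y_x)$. By (23), both $\ell^{-1/2}\|p_x-x\|$ and $|t_x-1|$ are at most $cC(r/\ell)^H$. Choose
$$r=(c_2/C)^{1/H}\ell,$$
with $c_2\in(0,1]$ small enough that (b) applies to every $x$. For large $\ell$ we have $r\ge1$. By Step 3, some adjacent $x,v$ satisfy
$$\|R(\hat x)-R(\hat v)\|\ge1/c. \tag{24}$$

By (23) and (24), the Lipschitz constant of $R$ is at least $r^{1/2-H}/c$. Given a large $m$, take $\ell$ to be the integer part of a small constant multiple of $\log m$, and repeat maps to obtain exactly $m$ of them. Since $\frac12-H>\frac{1-\sigma}2$, this proves (i).

For the same two points, the right side of (4) is at most $cMr^{H-\sigma/2}$. This tends to zero as $\ell\to\infty$, which contradicts (24) and proves (ii). $\square$

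We now return to equilibrium problems. For a $q$-system, consider the infimum of the Lipschitz constants of its $C$-corrections. Let $\Lambda(m,q,C)$ be the supremum of this quantity over all $q$-systems of $m$ maps in all dimensions.

**Corollary 3.1** *Assume (C1), (C2) and $K=\mathbb R^n$. For every $\sigma\in(0,\sigma_q)$ there is a retraction $R$ onto $S_{GMVE}$ that satisfies (4), (5) and*
$$\|x-R(x)\|\le\frac{16c_1}{1-q}\sqrt{\vartheta_\alpha(x)},\qquad\forall x\in\mathbb R^n.$$
*The threshold $\sigma_q$ is sharp already for (VVI). For every fixed $q\in(0,1)$ and $C\ge16/(1-q)$,*
$$\lim_{m\to\infty}\frac{\log\Lambda(m,q,C)}{\log\log m}=\frac{\arcsin q^2}{\pi}.$$

*Proof* Combine Proposition 2.1 with the two theorems. For the limit, let $\sigma$ tend to $\sigma_q$ from each side, and note that $(1-\sigma_q)/2=\frac1\pi\arcsin q^2$. $\square$

Constraints can be handled through the normal map [19].

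**Corollary 3.2** *Assume (C1) and (C2), with $K$ any nonempty closed convex set, and let $0<\sigma<\sigma_q$. Put*
$$\operatorname{res}(z)=\min_{\lambda\in\Delta}\|z-P_Kz+\tau B_\lambda(P_Kz)\|.$$
*There is a map $\widehat R$ of $\mathbb R^n$ onto $S_{GMVE}$ with*
$$\|\widehat R(z)-P_Kz\|\le16(1-q)^{-2}\operatorname{res}(z).$$
*It satisfies (5), and it satisfies (4) with $d$ replaced by $\operatorname{res}/(1-q)$.*

*Proof* The maps $T_iP_K$ form a $q$-system. Its solution set $\Sigma$ satisfies $P_K\Sigma=S_{GMVE}$ by Proposition 2.1. By (2), $d(z,\Sigma)\le\operatorname{res}(z)/(1-q)$. Take $\widehat R=P_KR$, with $R$ given by Theorem 3.1. $\square$

The following example shows that this change of variable is needed.

**Example 3.1** Consider (VVI) with
$$K=\Big\{x\in\mathbb R^3:\sqrt{x_1^2+x_2^2}\le x_3\Big\},\qquad A_{1,2}(x)=x-(1,\pm1,-1).$$
Its solutions are
$$y(t)=P_K(1,t,-1)=\frac{\sqrt{1+t^2}-1}{2\sqrt{1+t^2}}\Big(1,\,t,\,\sqrt{1+t^2}\Big),\qquad|t|\le1 .$$
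As $t\downarrow0$, the norm $\|y(t)\|$ has order $t^2$, whereas $\|y(t)-y(-t)\|$ has order $t^3$.

Suppose that $R:K\to S_{GMVE}$ is continuous and $\|R(x)-x\|\le C\,d(x,S_{GMVE})$. It maps the segment from $y(-t)$ to $y(t)$ to a path of solutions with the same ends. This path stays within $O(t^3)$ of $y(t)$. Its second coordinate changes sign, so it also passes through $y(0)=0$. This is impossible for small $t$.

**Remark 3.1** (i) The error bound in [7] allows nonsmooth data but requires a common solution of the components. Conditions (C1) and (C2) require smoothness but allow a continuum of solutions. Neither set of hypotheses contains the other.

(ii) The set $S$ is the fixed point set of the contraction $x\mapsto\operatorname{conv}\{T_1x,\dots,T_mx\}$, so [12] provides a continuous retraction onto it. For these contractions, Theorem 3.1 adds the error bound and moduli of continuity that do not depend on the dimension.

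(iii) The exponent is exact in terms of $q$. For the class of $\kappa$-strongly monotone, $L$-Lipschitz operators with $\kappa<L$, Theorem 3.1 applies with $q=\sqrt{1-\kappa^2/L^2}$, and Theorem 3.2 applies with $q=(L-\kappa)/(L+\kappa)$. Both resulting powers of $\log m$ tend to $\frac12$ as $L/\kappa\to\infty$.

Two questions remain open. Do (4) and (5) hold at the endpoint $\sigma=\sigma_q$? What replaces $\sigma_q$ when the functions $g_i$ are nonsmooth?
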